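# A Gauss–Markov Theorem without Linearity or Unbiasedness for Nonparametric Mixed-Effects Models with Gaussian Errors

Claude

*Autonomous unpublished manuscript*

In a nonparametric mixed-effects model, the best linear unbiased prediction (BLUP) yields by plug-in the minimax linear estimator of every bounded linear functional over a Hilbert ball. We ask whether any other estimator, linear or not, does as well. For Gaussian errors and known scale parameters the answer is no. An estimator whose maximum risks are at most those of the BLUP on an infinite-dimensional space of functionals coincides with the BLUP on that space. For a compact observation operator, we determine the families of functionals on which the BLUP can be uniformly improved. If the model is also infinite-dimensional, a relative loss $\eta$ allowed on all functionals buys a gain of order $\eta^{1/3}$ on any given functional with positive signal-to-noise ratio, and we find the exact constant. With more than $4m^2$ design points, the smoothing spline with penalty $\int (f^{(m)})^2$ can be uniformly improved on linear combinations of $m$ function values. It is the only estimator that meets its risk bounds on combinations of $m+1$ values.

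AMS subject classifications: 62G05, 62C20.

Key words and phrases: nonparametric mixed-effects; Gauss–Markov theorem; BLUP; minimaxity; plug-in estimation; smoothing spline.

## 1. INTRODUCTION

Suppose that a function $f$ on a set $\mathscr T$ is to be recovered from

$$Y=Af+\sigma\varepsilon, \tag{1.1}$$

where $A$ is linear and $\varepsilon$ is a centered process with known covariance kernel $\mathscr R$. The nonparametric mixed-effects model takes

$$f(t)=\sum_{k=1}^m\beta_k\phi_k(t)+\delta Z(t), \tag{1.2}$$

with unknown constants $\beta_k$ and a centered process $Z$, independent of $\varepsilon$, with covariance kernel $\mathscr W$. Building on Kimeldorf and Wahba (1971) and Harville (1976), Huang and Lu (2001) derived the BLUP $\hat f$ in this model and identified it with a penalized least squares estimator. They then drew a consequence from the minimax theorem of Li (1982); see also Speckman (1979). For *every* bounded linear functional $L$, the statistic $L\hat f$ is the minimax linear estimator of $Lf$ over

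$$\mathscr F=\{f:\ \|Pf\|_{\mathscr H_{\mathscr W}}\le\delta\}. \tag{1.3}$$

Here $P$ removes the fixed effects, and $\mathscr H_{\mathscr W}$ is the reproducing kernel Hilbert space (RKHS) of $\mathscr W$.

For a single functional and Gaussian errors, the word "linear" cannot in general be deleted from this statement. Sacks and Strawderman (1982) constructed nonlinear improvements on minimax linear estimators. The possible improvement is bounded by a constant factor (Ibragimov and Khas'minskii, 1985), which is at most $1.25$ (Donoho, 1994). But such an improvement is designed for one functional, whereas $\hat f$ serves them all. Is there a single nonlinear estimate of $f$ that is at least as good as the BLUP for all functionals?

We show that there is none as soon as the model is nonparametric. The risk bounds of the BLUP determine it among all measurable estimators. Linearity and unbiasedness, which are hypotheses in the Gauss–Markov theorem, thus become conclusions. The result is exact at every noise level and sample size. Throughout, the errors are Gaussian and $\sigma$ and $\delta$ are known.

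Section 2 proves the uniqueness theorem. Section 3 determines, for compact $A$, the families of functionals that admit a simultaneous improvement. Section 4 finds the asymptotically exact exchange between a gain on one functional and a loss on the others. Section 5 locates the threshold for smoothing splines. Two examples and some comments are collected in Section 6.

## 2. THE UNIQUENESS THEOREM

2.1. *Preliminaries.* The following notation and assumptions are in force in all sections.

- $\mathscr H_0$ is the span of the $\phi_k$, and may be $\{0\}$. We put $\mathscr H_1=\mathscr H_0\oplus\mathscr H_{\mathscr W}$, and $P$ is the projection onto $\mathscr H_{\mathscr W}$. The RKHS of $\mathscr R$ is $\mathscr H_{\mathscr R}$.

- We write $\|\cdot\|$ and $(\cdot,\cdot)$ in $\mathscr H_{\mathscr W}$, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ in $\mathscr H_{\mathscr R}$. After dividing these norms by $\delta$ and $\sigma$, we may and do take $\delta=\sigma=1$.

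- The mapping $A:\mathscr H_1\to\mathscr H_{\mathscr R}$ is bounded, and it is one to one on $\mathscr H_0$.

- The data are the variables $\langle v,Y\rangle=\langle v,Af\rangle+\langle v,\varepsilon\rangle$, $v\in\mathscr H_{\mathscr R}$. The $\langle v,\varepsilon\rangle$ are centered and jointly Gaussian with covariances $\langle v,v'\rangle$. The law $\mathbb P_f$ of the data has density $\Lambda_f=\exp(\langle Af,Y\rangle-|Af|^2/2)$ with respect to $\mathbb P_0$, so "almost surely" has the same meaning for all $f$.

- The form $[g,f]=(Pg,Pf)+\langle Ag,Af\rangle$ is an inner product equivalent to that of $\mathscr H_1$. Every bounded linear functional is therefore $[g,\cdot]$ for a unique $g\in\mathscr H_1$, its *representer*.

- Each $g$ is uniquely $g_0+g_1$ with $g_0\in\mathscr H_0$ and $Ag_1\perp A\mathscr H_0$. We put $\tilde Ag=Ag_1$, so that $\tilde A=\tilde AP$. If $Pg\ne0$, the *signal-to-noise ratio* of the functional is $\tau(g)=|\tilde Ag|/\|Pg\|$.

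The normal equations of penalized least squares are $[g,\hat f]=\langle Ag,Y\rangle$. Thus the BLUP of $[g,f]$ is $\langle Ag,Y\rangle$, and its error is $\langle Ag,\varepsilon\rangle-(Pg,Pf)$. Over $\mathscr F$, its maximum squared bias is $\|Pg\|^2$ and its maximum risk is

$$R(g)=\|Pg\|^2+|Ag|^2=[g,g]. \tag{2.1}$$

2.2. *The Gauss–Markov Theorem.* The competitors of the BLUP may depend on the data in any measurable way.

DEFINITION. A *plug-in rule* on a linear subspace $\mathscr G\subset\mathscr H_1$ is a family of statistics $T_g$, $g\in\mathscr G$, such that $T_{ag+a'g'}=aT_g+a'T_{g'}$ almost surely for each choice of $a,a',g,g'$. Its maximum risks are

$$R(T,g)=\sup_{f\in\mathscr F}E_f(T_g-[g,f])^2.$$

Every estimator $\tilde f$ gives such a rule on the functionals that can be applied to it.

Write $U_g=T_g-\langle Ag,Y\rangle$. If $\|Pg\|=1$, $\rho=(Pg,Pf)$ and $E_fU_g^2<\infty$, then

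$$E_f(T_g-[g,f])^2-R(g)=\rho^2-1+2\partial_gE_fU_g-2\rho E_fU_g+E_fU_g^2. \tag{2.2}$$

Here $\partial_g$ differentiates with respect to $f$ in the direction $g$. We have used $\partial_gE_fU_g=E_f[U_g\langle Ag,\varepsilon\rangle]$, which holds because the likelihood ratio is differentiable in $L_2(\mathbb P_f)$.

The main step is to draw the functional at random and to let the signal be its representer.

LEMMA 2.1. *Let $T$ be a plug-in rule on $\mathscr G$. Let $e_1,\dots,e_d\in\mathscr G$ be such that the $Pe_j$ are orthonormal and the $Ae_j$ are orthogonal. Let $x_j>0$ with $\sum x_j^2=1$, and put*

$$v_j=x_j^2|Ae_j|^2,\qquad Q=1+\sum v_j,\qquad X_j=x_j\langle Ae_j,Y\rangle,\qquad S=\sum\sinh^2X_j.$$

*Draw $g=\sum s_jx_je_j$ with independent uniform signs $s_j$, and then draw $Y$ from $\mathbb P_g$. Then $g\in\mathscr F$, $R(g)=Q$, and*

$$E(T_g-[g,g])^2\ge E\frac{Q^2}{1+S}+x_1^2E\frac{(T_{e_1}-T^*)^2}{\cosh^2X_1},\qquad T^*=\frac{Q\sinh X_1\cosh X_1}{x_1(1+S)}. \tag{2.3}$$

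*Moreover, with $\omega=\frac14\sum(e^{4v_j}-1-4v_j)$,*

$$E(1+S)=Q+\omega,\qquad E\frac{Q^2}{1+S}\ge Q-\omega. \tag{2.4}$$

*Proof.* Orthogonality gives $\|Pg\|=1$ and $[g,g]=Q$ for all signs. The likelihood is proportional to $\exp(\sum s_jX_j)$. Given $Y$, the signs are therefore independent with means $m_j=\tanh X_j$. With $u_j=x_jT_{e_j}$ we have $T_g=\sum s_ju_j$, so

$$E[(T_g-Q)^2\mid Y]=\Big(\sum m_ju_j-Q\Big)^2+\sum(1-m_j^2)u_j^2.$$

Since $S=\sum m_j^2/(1-m_j^2)$, this quadratic in $u$ has minimum $Q^2/(1+S)$, attained at

$$u_j^*=\frac{Qm_j}{(1-m_j^2)(1+S)}.$$

It exceeds the minimum by at least $(1-m_1^2)(u_1-u_1^*)^2$. This is (2.3).

Given $s_j$, the variable $X_j$ is $N(s_jv_j,v_j)$. Hence $E\cosh2X_j=e^{2v_j}\cosh2v_j$, and $E\sinh^2X_j=(e^{4v_j}-1)/4$. This proves the equality in (2.4). The inequality follows from Jensen's inequality and $Q^2/(Q+\omega)\ge Q-\omega$. Q.E.D.

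THEOREM 2.2 (Gauss–Markov Theorem without Linearity or Unbiasedness). *Assume the Gaussian model of Section* 2.1. *Let $T$ be a plug-in rule on an infinite-dimensional subspace $\mathscr G$. If $R(T,g)\le R(g)$ for every $g\in\mathscr G$, then*

$$T_g=\langle Ag,Y\rangle\quad\text{almost surely, for every }g\in\mathscr G.$$

*Proof.* The elements with $\|Pg\|=1$ span $\mathscr G$, so it suffices to treat one of them, say $e_1$. The space $\mathscr G\cap\mathscr H_{\mathscr W}$ is infinite-dimensional. In it we can choose $e_2,e_3,\dots$ so that all the $Pe_j$ are orthonormal and all the $Ae_j$ are orthogonal, since each step imposes finitely many linear conditions. As $A$ is bounded, $a=\sup_j|Ae_j|$ is finite.

Apply Lemma 2.1 with $x_1^2=d^{-1/2}$ and $x_2=\dots=x_d$, and let $d\to\infty$. Then $\sum v_j^2=O(1/d)$, so $\omega=O(1/d)$. By hypothesis the left side of (2.3) is at most $Q$. It follows that

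$$E\frac{(T_{e_1}-T^*)^2}{\cosh^2X_1}\le\frac{\omega}{x_1^2}=O(d^{-1/2}).$$

The $X_j$ are independent and $E\sinh^4X_j=O(v_j^2)$. Therefore $E(1+S-Q)^2=O(1/d)$.

The marginal density of $Y$ with respect to $\mathbb P_0$ is $e^{-(Q-1)/2}\prod\cosh X_j\ge e^{-a^2/2}$. So the last two expectations also tend to zero under $\mathbb P_0$. In $\mathbb P_0$-probability we have $X_1\to0$ and $Q/(1+S)\to1$, and hence $T^*\to\langle Ae_1,Y\rangle$. We also have $T^*\to T_{e_1}$. The two limits agree almost surely. Q.E.D.

The ingredients of Lemma 2.1 have a long history. Two-point priors and the rule $\tanh$ are basic for the bounded normal mean (Casella and Strawderman, 1981). Pinsker (1980) spread a prior over many coordinates to show that linear estimators are asymptotically minimax for integrated loss. What differs here is that the loss is tied to the prior. The many coordinates are then available at a fixed noise level, even if the data carry no information on most of them.

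Plug-in estimation of many functionals was studied by Goldstein and Messer (1992) and Bickel and Ritov (2003). Their criteria are convergence rates and asymptotic efficiency, which do not single out one estimator. Hansen (2022) removed linearity from the parametric Gauss–Markov theorem by requiring unbiasedness under a large class of distributions; see Pötscher and Preinerstorfer (2022) for the strength of that requirement. Theorem 2.2 uses one error distribution and makes no assumption on the bias.

COROLLARY 2.3. *Let $\mathscr H_1$ be an infinite-dimensional RKHS on $\mathscr T$, and let $\tilde f(t)$, $t\in\mathscr T$, be arbitrary statistics. Suppose that every finite sum $\sum c_i\tilde f(t_i)$ estimates $\sum c_if(t_i)$ with maximum risk at most that of the BLUP. Then $\tilde f(t)=\hat f(t)$ almost surely for each $t$.*

Indeed, the evaluations span an infinite-dimensional space. The rule is well defined on it, since a sum that represents the zero functional must have risk zero.

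## 3. SIMULTANEOUS IMPROVEMENT OF THE BLUP

On smaller families of functionals the BLUP can be beaten. Our improved estimators are obtained by applying it to slightly altered data.

Let $V\subset\mathscr H_{\mathscr R}$ be finite-dimensional and orthogonal to $A\mathscr H_0$. Let $Y_V$ and $Jf$ be the projections of $Y$ and $Af$ on $V$. Then $J=JP$, and $Y_V=Jf+\xi$ with $\xi$ standard normal in $V$. For $k:V\to V$ and $\gamma>0$ define

$$T_g^\gamma=\langle Ag,\ Y-\gamma k(Y_V)\rangle. \tag{3.1}$$

This rule agrees with the BLUP when $g\in\mathscr H_0$.

LEMMA 3.1. *Let $k$ be odd, with $E|k(\mu+\xi)|^2<\infty$ for all $\mu\in V$. Put $K(\mu)=Ek(\mu+\xi)$, assume that the derivative $DK(0)$ vanishes, and set*

$$\psi(\mu)=\langle\mu,\ DK(\mu)\mu-K(\mu)\rangle.$$

*There are $C,\gamma_0>0$ such that, for $\gamma\le\gamma_0$, $\|Pg\|=1$ and $\mu=Jg$,*

$$R(T^\gamma,g)-R(g)\le-2\gamma\psi(\mu)+\gamma^2E\langle\mu,k(\xi)\rangle^2+C\gamma^2|\mu|^4. \tag{3.2}$$

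*Proof.* The risk is even in $f$, so take $f\in\mathscr F$ with $\rho=(Pg,Pf)\ge0$. Put $u=(1-\rho^2)^{1/2}$ and $\nu=Jf$. Both $\mu$ and $\nu$ lie in a fixed ball. Since $\|Pf-Pg\|^2\le2(1-\rho)\le2u^2$, we have $|\nu-\mu|\le Cu$.

Let $M(\nu)$ be the second moment matrix of $k(\nu+\xi)$. By (2.2), the risk at $f$ minus $R(g)$ equals

$$-u^2-2\gamma\langle\mu,DK(\nu)\mu-\rho K(\nu)\rangle+\gamma^2\langle\mu,M(\nu)\mu\rangle.$$

The Gaussian convolutions $K$ and $M$ are smooth, with $K$ odd and $M$ even. As $DK(0)=0$, we have $|K(\nu)-K(\mu)|\le Cu(|\mu|+u)^2$. Replacing $(\nu,\rho)$ by $(\mu,1)$ in the last two terms therefore changes them by at most $C\gamma(|\mu|^2u+u^2)$. For small $\gamma$,

$$-u^2+C\gamma(|\mu|^2u+u^2)\le C^2\gamma^2|\mu|^4.$$

Finally, $M(\mu)=M(0)+O(|\mu|^2)$. Q.E.D.

THEOREM 3.2. *Let $\mathscr C\subset\mathscr H_1\setminus\mathscr H_0$ be nonempty. Assume that $A$ is compact or that $\mathscr C$ spans a finite-dimensional space. The following are equivalent.*

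(i) *For some plug-in rule $T$ and some $c>0$, $R(T,g)\le R(g)-c\|Pg\|^2$ for all $g\in\mathscr C$.*

(ii) $\inf_{g\in\mathscr C}\tau(g)>0$.

*Under* (ii) *there are rules* (3.1) *and constants $c,C>0$ such that, for all small $\gamma$,*

$$\begin{aligned}R(T^\gamma,g)&\le R(g)-c\gamma\|Pg\|^2&&(g\in\mathscr C),\\ R(T^\gamma,g)&\le R(g)+C\gamma^3\|Pg\|^2&&(g\in\mathscr H_1).\end{aligned} \tag{3.3}$$

*Proof.* By homogeneity let $\|Pg\|=1$. Assume (ii), with infimum $\tau_0$. Under either hypothesis there is a finite-dimensional $V$ in the closure of the range of $\tilde A$ such that $|Jg|\ge\tau_0/2$ on the normalized elements of $\mathscr C$. Take

$$k(y)=(|y|^2-\dim V-2)\,y. \tag{3.4}$$

Then $K(\mu)=|\mu|^2\mu$ and $\psi(\mu)=2|\mu|^4$. For small $\gamma$ the right side of (3.2) is at most $-3\gamma|\mu|^4+C\gamma^2|\mu|^2$. This is at most $-c\gamma$ when $|\mu|\ge\tau_0/2$, and at most $C^2\gamma^3/12$ for every $\mu$. Hence (3.3) and (i) hold.

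For the converse, write $g=g_0+g_1$, $\tau=\tau(g)$ and $Q=1+\tau^2$, so that $R(g)=Q+|Ag_0|^2$. Use the prior $f=sg_1+\beta g_0$, where $s$ is a uniform sign and $\beta$ is an independent centered normal variable. Then $[g,f]=sQ+\beta|Ag_0|^2$. Since $Ag_0\perp Ag_1$, the two terms are independent given $Y$. As the variance of $\beta$ tends to infinity, the Bayes risk tends to

$$Q^2E\cosh^{-2}\langle Ag_1,Y\rangle+|Ag_0|^2.$$

By (2.4) with $d=1$ and $e_1=g_1$, every rule thus satisfies

$$R(T,g)\ge R(g)-\tfrac14(e^{4\tau^2}-1-4\tau^2).$$

So (i) keeps $\tau$ away from zero. Q.E.D.

*Remark* 1 (The dimension condition is necessary). Let $A$ be one to one, and let $\mathscr G\not\subset\mathscr H_0$ be a subspace. If $\mathscr G$ is finite-dimensional, then $\tau$ has a positive minimum on the unit sphere of $P\mathscr G$, and Theorem 3.2 applies to $\mathscr G\setminus\mathscr H_0$. Hence the BLUP is the only rule meeting its risk bounds on $\mathscr G$ *if and only if* $\dim\mathscr G=\infty$.

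## 4. THE CUBE ROOT LAW

In (3.3), a gain of order $\gamma$ is paid for by a loss of order $\gamma^3$. We now show that no rule has a better exponent, and compute the constant for one functional. The loss is forced by functionals about which the data say very little.

LEMMA 4.1. *Let $\|Pg\|=\|Pe_i\|=1$ for $i\ge1$, and let $|Ae_i|\to0$. Let $0\le\eta\le1$. Suppose that a plug-in rule satisfies $R(T,w)\le(1+\eta)R(w)$ for all $w\in\operatorname{span}(g,e_i)$ and all $i$. Put $U=U_g$. Then, for $|x|\le1$, $h\in\mathscr H_0$ and $f=xg+h$,*

$$x^2E_fU^2+2x^2\partial_gE_fU-2xE_fU\le\eta(1+x^2|Ag|^2). \tag{4.1}$$

*Consequently $E_0U^2\le C\eta^{2/3}$, where $C$ depends only on $|Ag|$.*

*Proof.* For $x=\pm1$, (4.1) follows from (2.2). Let $|x|<1$. The equation $\|P(xg+se_i)\|=1$ has roots $s_-<0<s_+$, with $|s_\pm|\le2$. Put $w_\pm=xg+s_\pm e_i$, and choose convex weights $\lambda_\pm$ with $\sum\lambda_\pm w_\pm=xg$. Let $f_\pm=w_\pm+h\in\mathscr F$ and $q_\pm=[w_\pm,f_\pm]$. By convexity,

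$$\begin{aligned}E_0\Big[\min(\Lambda_{f_+},\Lambda_{f_-})\Big(xT_g-\sum\lambda_\pm q_\pm\Big)^2\Big]&\le\sum\lambda_\pm E_{f_\pm}(T_{w_\pm}-q_\pm)^2\\&\le(1+\eta)\sum\lambda_\pm R(w_\pm).\end{aligned}$$

As $i\to\infty$, we have $q_\pm\to q=1+x\langle Ag,Af\rangle$ and $R(w_\pm)\to1+x^2|Ag|^2$. Also $\Lambda_{f_\pm}\to\Lambda_f$ in probability. Fatou's lemma gives

$$E_f(xT_g-q)^2\le(1+\eta)(1+x^2|Ag|^2).$$

Under $\mathbb P_f$, $xT_g-q=xU+x\langle Ag,\varepsilon\rangle-1$. Expanding the square gives (4.1).

Now take $h=0$ and put $r^2=E_0U^2$. The last two terms on the left of (4.1) equal $2xE_0[U(x\partial_x-1)\Lambda_{xg}]$. The map $x\mapsto(x\partial_x-1)\Lambda_{xg}$ is smooth into $L_2(\mathbb P_0)$ and has derivative zero at $0$. Its odd part is therefore $O(|x|^3)$. Moreover $\frac12(\Lambda_{xg}+\Lambda_{-xg})\ge e^{-|Ag|^2/2}$. Averaging (4.1) over $\pm x$ yields

$$x^2r^2\le C_1(x^4r+\eta),\qquad|x|\le1. \tag{4.2}$$

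The choice $x^2=\min\{1,r/(2C_1)\}$ gives $r\le C\eta^{1/3}$. Q.E.D.

For $\tau>0$ put $b_j=(j-1)\tau^j/\sqrt{j!}$. Define $b,B>0$ by

$$b=b_3=\sqrt{2/3}\,\tau^3,\qquad B^2=\sum_{j\ge5,\ j\text{ odd}}b_j^2=(1+\tau^4)\sinh\tau^2-\tau^2\cosh\tau^2-\tfrac23\tau^6,$$

and let

$$\Gamma(\tau)=4\max_{0\le\varphi\le\pi/2}(b\cos\varphi)^{1/3}(b\cos\varphi+B\sin\varphi). \tag{4.3}$$

THEOREM 4.2. *Assume that $\inf\{|Ae|:\|Pe\|=1\}=0$, as is the case when $A$ is compact and $\mathscr H_{\mathscr W}$ is infinite-dimensional. Fix $g$ with $\|Pg\|=1$ and $\tau=\tau(g)>0$. Let $\Delta(\eta)$ be the supremum of $R(g)-R(T,g)$ over the plug-in rules satisfying*

$$R(T,w)\le(1+\eta)R(w)\qquad\text{for all }w\in\mathscr H_1. \tag{4.4}$$

*Then*

$$\Delta(\eta)=(\Gamma(\tau)+o(1))\,\eta^{1/3}\qquad\text{as }\eta\downarrow0.$$

*Proof.* Put $X=\langle Ag_1,Y\rangle/\tau$. Let $H_j$ be the Hermite polynomials, orthonormal for a standard normal $\xi$, so that $EH_j(\mu+\xi)=\mu^j/\sqrt{j!}$.

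*Lower bound.* Let $\varphi$ attain the maximum in (4.3); then $\cos\varphi>0$. Put $p=\sum a_jH_j$, where $a_3=\cos\varphi$, $a_j=b_j\sin\varphi/B$ for odd $j\ge5$, and all other $a_j$ vanish. Then $Ep(\xi)^2=1$. Since

$$\sum_{j\ge0}b_jH_j(y)=(\tau y-\tau^2-1)e^{\tau y-\tau^2/2},$$

the function $p$ grows at most exponentially.

Apply Lemma 3.1 with $V=\operatorname{span}(Ag_1)$, identified with the line so that $Y_V=X$, and with $k=p/\tau$. For $\|Pw\|=1$ write $Jw=\tau x$. Then (3.2) reads

$$R(T^\gamma,w)-R(w)\le-2\gamma\sum a_jb_jx^{j+1}+\gamma^2x^2+C\gamma^2x^4. \tag{4.5}$$

All terms of the sum are nonnegative. Keeping only $j=3$ and maximizing over $x$ bounds (4.5) by $\gamma^3(1+O(\gamma))/(8b\cos\varphi)$. Since $R(w)\ge1$, condition (4.4) holds for a choice

$$\gamma=(2+o(1))(\eta b\cos\varphi)^{1/3}.$$

At $w=g$ we have $x=1$, and (4.5) gives a gain of at least $2\gamma(b\cos\varphi+B\sin\varphi)-O(\gamma^2)$. This equals $(\Gamma(\tau)+o(1))\eta^{1/3}$.

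*Upper bound.* Let $T$ satisfy (4.4), and put $\Delta=R(g)-R(T,g)$. Lemma 4.1 applies. Since $g-g_1\in\mathscr H_0$, (4.1) holds at $f=xg_1+h$ for all $h\in\mathscr H_0$. In these coordinates $\partial_g=\partial_x+\partial_{g_0}$. At $x=\pm1$ the left side of (4.1) is at most $-\Delta$, by (2.2).

We first remove the fixed effects. Give $h$ a centered normal distribution on $\mathscr H_0$. The function $E_fU^2$ is bounded on $\mathscr F$, because $U$ is the difference of two errors with bounded risks. Integration by parts then shows that, if the distribution of $h$ is spread widely enough, the average of $\partial_{g_0}E_fU$ is at most $\eta^2$ in absolute value for all $|x|\le1$.

Under the resulting mixture $X$ is $N(\tau x,1)$. It is sufficient for $x$, since $\Lambda_{xg_1+h}=\Lambda_h\exp(\tau xX-\tau^2x^2/2)$. Thus $p(X)=-E[U\mid X]$ does not depend on $x$. Write $p=\sum a_jH_j$ and $r^2=\sum a_j^2$. Then

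$$\tfrac12\{Ep(\tau x+\xi)^2+Ep(-\tau x+\xi)^2\}\ge r^2e^{-\tau^2x^2/2}.$$

Average (4.1) over $h$ and over $\pm x$, and apply Jensen's inequality to $U^2$. This gives

$$x^2r^2e^{-\tau^2x^2/2}-2\sum_{j\text{ odd}}a_jb_jx^{j+1}\le\eta(1+x^2|Ag|^2)+2\eta^2. \tag{4.6}$$

The same computation at $x=\pm1$ gives $\Delta\le2\sum_{j\text{ odd}}a_jb_j+2\eta^2$. Write $a_3=r\cos\varphi$ with $0\le\varphi\le\pi$. As $b_1=0$, the Cauchy–Schwarz inequality yields

$$\Delta\le2r(b\cos\varphi+B\sin\varphi)+2\eta^2. \tag{4.7}$$

It also shows that the sum in (4.6) differs from $rbx^4\cos\varphi$ by at most $rBx^6$. In particular (4.6) implies an inequality of the form (4.2), so $r=O(\eta^{1/3})$ uniformly in $T$.

Take any sequence $\eta\to0$ with rules satisfying (4.4). Pass to a subsequence on which $r\eta^{-1/3}\to r_0$ and $\varphi\to\varphi_0$. For fixed $y>0$, put $x^2=yr$ in (4.6) and divide by $\eta$. In the limit,

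$$r_0^3(y-2by^2\cos\varphi_0)\le1.$$

This holds for all $y>0$. Hence either $r_0=0$, or $\cos\varphi_0>0$ and $r_0^3\le8b\cos\varphi_0$. In both cases (4.7) gives $\limsup\Delta\eta^{-1/3}\le\Gamma(\tau)$. Q.E.D.

*Remark* 2 (Related arguments). Hodges and Lehmann (1951) identified an estimator by turning a risk bound into a differential inequality for its mean, and Lemma 4.1 is in that tradition. Optimizing one criterion under a cap on the maximum risk goes back to Hodges and Lehmann (1952). Their compromise is between parameter values, whereas that in Theorem 4.2 is between functionals.

## 5. THE THRESHOLD FOR SMOOTHING SPLINES

Let $m\ge1$, let $\mathscr H_1$ be the Sobolev space $W_2^m[0,1]$, and let $\mathscr H_0$ consist of the polynomials of degree less than $m$. Take $\mathscr F=\{f:\int(f^{(m)})^2\le\delta^2\}$. We observe

$$Y_j=f(t_j)+\sigma\varepsilon_j,\qquad0\le t_1<\dots<t_n\le1,$$

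with independent standard normal errors. The BLUP $\hat f$ is the smoothing spline with parameter $\sigma^2/\delta^2$. A *$k$-point functional* is one of the form $\sum_{i=1}^kc_if(s_i)$, with arbitrary coefficients and arbitrary points $s_i\in[0,1]$.

THEOREM 5.1. (a) *Let $n>m$. Suppose that an estimator $\tilde f$ has maximum risk at most that of $\hat f$ for every $(m+1)$-point functional. Then $\tilde f(t)=\hat f(t)$ almost surely for every $t$.*

(b) *Let $n>4m^2$. Let $\hat f_0$ be the least squares polynomial in $\mathscr H_0$, with residual sum of squares* RSS. *For each sufficiently small $\gamma>0$ there is a $c>0$ such that*

$$\tilde f=\hat f_0+\Big\{1-\gamma\Big(\frac{\mathrm{RSS}}{\sigma^2}-n+m-2\Big)\Big\}(\hat f-\hat f_0) \tag{5.1}$$

*has maximum risk at most $1-c$ times that of $\hat f$ for every $m$-point functional. The constants may depend on $m$, the design and $\sigma/\delta$.*

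*Proof.* (a) Let $g$ represent evaluation at $t$. Then $Pg\ne0$. Otherwise $f(t)=\langle Ag,Af\rangle$ for all $f$, and the nonzero polynomial $g$ would vanish at $n-1\ge m$ design points.

Let $M_hf$ be the $m$th difference of $f$ at $t,t+h,\dots,t+mh$, where the sign of $h$ keeps these points in $[0,1]$. By Peano's formula, $M_hf=\int\kappa_hf^{(m)}$, with $\kappa_h$ supported on the interval $I_h$ between $t$ and $t+mh$. The norm of $M_h$ is comparable to $\|\kappa_h\|_{L_2}$, uniformly in $h$. For each $f$,

$$|M_hf|/\|\kappa_h\|_{L_2}\le\|f^{(m)}\|_{L_2(I_h)}\to0\qquad(h\to0).$$

Thus the representers $e_h$ of $M_h$, scaled so that $[e_h,e_h]=1$, tend weakly to zero. Since $A$ has finite rank, $|Ae_h|\to0$ and $\|Pe_h\|\to1$. Every element of $\operatorname{span}(g,e_h)$ represents an $(m+1)$-point functional. After normalization, Lemma 4.1 with $\eta=0$ gives $U_g=0$.

(b) Every nonzero $m$-point functional is a multiple of a combination of divided differences

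$$L_{c,s}f=\sum_{i=1}^mc_if[s_1,\dots,s_i],\qquad\sum c_i^2=1,\quad s\in[0,1]^m.$$

We allow the $s_i$ to coincide, so the parameter set is compact. On the unit ball of $\mathscr H_1$, the derivatives of order less than $m$ are uniformly Hölder continuous. By the Hermite–Genocchi formula, $L_{c,s}$ is therefore norm continuous in $(c,s)$. Also, $L_{c,s}$ does not vanish identically on $\mathscr H_0$, because the divided differences form a triangular system on the monomials.

We claim that the representer $g$ of $L=L_{c,s}$ has $\tilde Ag\ne0$. Suppose instead that $Ag_1=0$. Then

$$Lf=(Pg_1,Pf)+\langle Ag_0,Af\rangle,$$

and $g_0\ne0$ since $L$ does not vanish on $\mathscr H_0$. As $n>4m^2$, there are $2m$ B-splines of degree $2m-1$, with consecutive design points as knots, whose supports have disjoint interiors. The $m$ points $s_i$ and the at most $m-1$ zeros of $g_0$ miss one of these interiors. Let $N$ be the corresponding B-spline.

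The function $N$ and its first $m-1$ derivatives vanish at each $s_i$, so $LN=0$. Integration by parts expresses $(Pg_1,PN)$ as a combination of values of $g_1$ at design points, so this term is zero too. But $\sum_jg_0(t_j)N(t_j)\ne0$, because $g_0$ has a strict constant sign where $N>0$. This contradiction proves the claim.

By compactness, $|\tilde Ag|^2\ge c_1R(g)$ for some $c_1>0$ and all $m$-point representers. Since $|\tilde Ag|\le C\|Pg\|$, it follows that $\|Pg\|^2\ge c_2R(g)$, and also $\tau(g)^2\ge c_1$. Apply the construction in Theorem 3.2, with $V$ the whole orthogonal complement of $A\mathscr H_0$ in $\mathbb R^n$. The smoothing spline reproduces $\mathscr H_0$, so (3.1) and (3.4) give exactly (5.1). The first line of (3.3) completes the proof. Q.E.D.

Thus a cubic smoothing spline on at least $17$ design points can be improved, by one estimator, for all values, all increments and all chord slopes at once. No different estimator can even equal it on all three-point functionals.

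## 6. EXAMPLES AND DISCUSSION

EXAMPLE 1 (Balanced one-way layout). With a known grand mean, the standardized group means satisfy $Y=af+\varepsilon$ in $\mathbb R^d$, and $\mathscr F$ is the unit ball. Each unit vector $g$ has $R(g)=Q=1+a^2$. Let $\Delta_d$ be the supremum of the amounts by which a single plug-in rule can lower all these risks. For fixed $a>0$,

$$\Delta_d\sim\frac{2a^6}{(1+a^2)\,d}\qquad(d\to\infty). \tag{6.1}$$

For the upper bound, use Lemma 2.1 with $x_j^2=1/d$, and put $D=1+S-Q$. Then

$$\frac{Q^2}{1+S}=Q-D+\frac{D^2}{Q+D}.$$

Here $d\,ED\to2a^4$ by (2.4), and $\sqrt d\,D$ tends in law to $N(0,2a^4)$ by Lyapunov's theorem. Fatou's lemma gives $\limsup d\Delta_d\le2a^4-2a^4/Q=2a^6/Q$.

For the lower bound, use (3.4) with $V=\mathbb R^d$. By (2.2), the risk at $f$ minus $Q$ is

$$\rho^2-1-2\gamma a^4\{2\rho^2+\|f\|^2(1-\rho^2)\}+\gamma^2a^2E_f\big[(g^TY)^2(|Y|^2-d-2)^2\big].$$

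Splitting $Y$ along $g$ and its orthogonal complement shows that the last expectation is $2d(1+a^2\rho^2)+O(1)$, uniformly in $f$ and $g$. If $4\gamma a^4\le1$, the display is thus at most $-4\gamma a^4+\gamma^2a^2(2dQ+O(1))$. The choice $\gamma=a^2/(dQ)$ proves (6.1).

In contrast with the Stein effect, a growing dimension here protects the linear estimator.

EXAMPLE 2 (Wavelet shrinkage). Suppose that all wavelet coefficients of $f$ are observed with independent $N(0,\sigma^2/n)$ errors. Treat the scaling coefficients as fixed effects, and give the coefficients at level $\ell$ the prior variance $\delta^2\lambda_\ell$, with $0<\lambda_\ell\to0$. The BLUP multiplies an empirical coefficient by $\tau_\ell^2/(1+\tau_\ell^2)$, where $\tau_\ell^2=n\delta^2\lambda_\ell/\sigma^2$.

By Theorem 2.2, every other estimator has a strictly larger maximum risk over $\mathscr F$ for some finite combination of coefficients. This applies to all thresholding rules, including the BLUPWAVE estimator of Huang and Lu (2000), however the threshold is chosen. Theorem 4.2 applies to a single coefficient with $\tau=\tau_\ell$. At a level where the BLUP shrinks by one half, $\Gamma(1)\approx3.28$ and $R(g)=2$. The best relative gain is then asymptotically about $1.64\,\eta^{1/3}$.

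The results give the BLUP an exact optimality among all estimators, and they also measure its limits. No gain is free, but a small gain costs only its cube. They concern Gaussian errors and a known ball, so they do not weigh against nonlinear estimators built to adapt to unknown smoothness. We have not determined the least $n$ for which Theorem 5.1(b) holds, or how the best constant there depends on $n$.
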